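# The minimax rate for assessing the accuracy of an empirical cdf of correlated normal variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efron (2010) approximated the covariance of the empirical cdf of $N$ correlated normal variates by a formula involving their root mean square correlation. The formula rests on a class model and has no error bound. We allow arbitrary unknown means, variances and correlations, assuming joint normality and $n$ independent normal residual vectors with the same covariance matrix. We construct an estimate of the covariance function whose error, relative to the true variance plus the mean square correlation, is at most of order
$$\{\log(eN)/n\}^{1/2}+r^{-1/4}\{\log(er)\}^{-3/2}.$$
Here $r$ is the stable rank of the correlation matrix, which the estimate does not need to know. For large $N$ this is the minimax rate, logarithms included, over matrices of stable rank at least $r$, whenever $1\le r\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and the loss is truncated at 1.

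*Key words:* rms correlation, stable rank, empirical process, deconvolution, adaptive estimation, minimax rate

## 1 Introduction

A study of $N$ genes is often summarized by the proportion of its statistics that exceed a threshold. When the genes are correlated, the binomial standard error of that proportion can be far too small. This paper determines how well the correct standard error can be learned from the data.

We observe independent vectors
$$z\sim\mathcal N_N(\mu,\Sigma),\qquad w_1,\dots,w_n\sim\mathcal N_N(0,\Sigma). \tag{1.1}$$
Both $\mu$ and $\Sigma$ are unknown. The variances $\sigma_i^2=\Sigma_{ii}$ are positive, and the correlation matrix $R=(\rho_{ij})$ may be singular. A normal two-sample study with $n+2$ subjects and a common covariance matrix has this form: $z$ is the scaled difference of means, and the $w_a$ are orthogonally rotated residuals. Put
$$\hat F(x)=\#\{z_i\ge x\}/N,\qquad C(x,y)=\operatorname{Cov}\{\hat F(x),\hat F(y)\},\qquad V(x)=C(x,x), \tag{1.2}$$
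and $F=E\hat F$.

Theorem 1 of Efron (2010) gives a series for $C$ when the cases fall into classes of equal mean and variance, with the same distribution of correlations for every pair of classes. Keeping one term of the series, and taking a common standard deviation $\sigma_0$, leads to his working formula
$$V(x)\doteq \frac{F(x)\{1-F(x)\}}N+\frac{\{\sigma_0^2\alpha F''(x)\}^2}2, \tag{1.3}$$
where $\alpha$ is the root mean square (rms) of the off-diagonal correlations. Everything in (1.3) can be estimated, but it can be wrong by a large factor in two ways.

First, the omitted terms can dominate. Take $q$ independent standard normals, and let $z$ consist of equally many copies of each of them and of its negative. For $x>0$ we have $V=F(1-2F)/(2q)$. As the number of copies grows, (1.3) tends to $x^2\varphi(x)^2/(2q)$, with $\varphi$ the standard normal density. Table 1 compares the two.

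| $x$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| ratio | 1.85 | 1.86 | 7.6 | 111 |

*Table 1: True variance divided by the limit of (1.3) in the first example.*

Second, the correlations can be aligned with the means. Let half the $\mu_i$ be $1$ and half $-1$, and let $\Sigma=(1-\rho)I+\rho\mu\mu'$ with $\rho=N^{-3/4}$. Then (1.3) is $O(1/N)$. The linear projection of $\hat F(1)$ on $z$ already has variance at least $\rho\{\varphi(0)-\varphi(2)\}^2/4$, which is larger by a factor of order $N^{1/4}$.

Our replacement for (1.3) needs no class structure. Define
$$\bar\alpha^2=\frac{\|R\|_F^2}{N^2}=\frac1N+\Big(1-\frac1N\Big)\alpha^2,\qquad r=\frac{\|R\|_F^2}{\|R\|_{\rm op}^2},\qquad S(x)=V(x)+\bar\alpha^2. \tag{1.4}$$
The *stable rank* $r$ lies between 1 and $N$. It is $q$ in the first example and about $N^{1/2}$ in the second. Section 2 constructs an estimate $\hat C$ for which $|\hat C(x,y)-C(x,y)|/\{S(x)S(y)\}^{1/2}$ is at most of order
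$$\psi(N,n,r)=\sqrt{\frac{\log(eN)}n}+\frac1{r^{1/4}\{\log(er)\}^{3/2}}, \tag{1.5}$$
whatever $\mu$ and $\Sigma$ are (Theorem 1). Section 3 shows that no estimate improves on (1.5) when $N$ is large and $r\le N^{1-\varepsilon}$ (Theorem 2). Section 4 gives a condition under which $S$ is comparable to $V$, so that (1.5) bounds an ordinary relative error, and derives confidence intervals. Section 5 contains the longer proofs and Section 6 a summary.

Variance formulas for correlated counts appear in Owen (2005) and Schwartzman and Lin (2011). Azriel and Schwartzman (2015) study the limiting empirical cdf of standard normals under general correlation. Delattre and Roquain (2016) prove a functional limit theorem when the correlation terms of second and higher order are negligible.

The closest work we know is that of Mei, Yu and Jiang (2022) and, for $t$-tests, Mei and Jiang (2022). They derive the asymptotic variance of the false discovery proportion under weak dependence, and assess plug-in estimates of it by simulation. Han and Zhang (2026) give nearly optimal rates for a different target, the marginal density, under arbitrary correlation with iid random means. We know of no published minimax rate for estimating $C$.

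## 2 Estimation of the covariance function

If $X$ and $Y$ are jointly normal with covariance $\gamma$, then
$$Ee^{\mathrm isX}\,Ee^{\mathrm itY}=e^{\gamma st}\,Ee^{\mathrm i(sX+tY)}. \tag{2.1}$$
So a product of expectations can be estimated from one observation, at the price of amplifying high frequencies. Cutting off those frequencies is the standard approach to deconvolution; see Butucea and Comte (2009). The expansion of (2.1) in powers of $\gamma$ is related to the variance series of Houdré and Kagan (1995). The difficulty here is to sum $N^2$ dependent estimates, each with its own unknown $\gamma$, with an error proportional to $\sum\rho_{ij}^2$ rather than to $N^2$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants. Put $\ell=\log(eN)$ and $m=\lfloor n/3\rfloor$. We assume $m\ge K_0\ell$ for a large absolute constant $K_0$, and set $\hat C=0$ otherwise. The residual vectors are divided into three groups of size $m$.

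**Preliminary estimates.** Let $\tilde\Sigma$ be the average of $w_aw_a'$ over the first group, with standard deviations $\tilde\sigma_i$ and correlations $\tilde\rho_{ij}$. Call the ordered pair $(i,j)$ *strong* if $|\tilde\rho_{ij}|>1/4$, and *weak* otherwise. Diagonal pairs are strong. Let $d_i\ge1$ be the number of strong pairs in row $i$. For fixed $x,y$ put
$$X_i=\frac{z_i-x}{\tilde\sigma_i},\qquad Y_i=\frac{z_i-y}{\tilde\sigma_i},\qquad v_{ai}=\frac{w_{ai}}{\tilde\sigma_i},\qquad \gamma_{ij}=\frac{\Sigma_{ij}}{\tilde\sigma_i\tilde\sigma_j}.$$
Write $\Gamma=(\gamma_{ij})$, $\Lambda=\|\Gamma\|_F$ and $\lambda=\|\Gamma\|_{\rm op}$.

Let $\hat\Lambda^2$ be the average of $(v_a'v_b)^2$ over distinct $a,b$ in the second group. This is the usual U-statistic for $\Lambda^2$ (compare Chen and Qin, 2010). Given the first group it is unbiased, and its variance is at most $18\Lambda^4/m$ because $E(v_a'v_b)^4\le9\Lambda^4$.

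Let $\delta=K_1(\ell/m)^{1/2}$, and let $\Omega$ be the event
$$\max_{i,j}|\gamma_{ij}-\tilde\rho_{ij}|\le\delta,\qquad \Lambda^2/2\le\hat\Lambda^2\le2\Lambda^2.$$
For a suitable absolute $K_1$, Bernstein's inequality with a union bound, and Chebyshev's inequality, give
$$\Pr(\Omega^c)\lesssim1/N+1/m. \tag{2.2}$$

Put $\bar A=\lfloor\frac12\log(m/\ell)\rfloor$. We choose $K_0$ so large that
$$\bar A\ge1,\qquad \delta\le.01,\qquad\delta\bar A\le1,\qquad 24\bar A^2\le m.$$
On $\Omega$ we have $|\gamma_{ii}-1|\le\delta$. Weak pairs have $|\gamma_{ij}|\le.26$ and strong pairs have $|\gamma_{ij}|\ge.24$. Since $\Gamma^2\preceq\lambda\Gamma$, it follows that
$$\Lambda\asymp N\bar\alpha,\quad \lambda\asymp\Lambda r^{-1/2},\quad \sum_j\gamma_{ij}^2\le2\lambda,\quad d_i\lesssim\lambda,\quad\sum_id_i\lesssim\Lambda^2. \tag{2.3}$$

*In the three lemmas below and in their proofs, expectations are conditional on the first two groups, and $\Omega$ is assumed to hold.*

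**Two parts of the covariance.** Let $g(t)=\frac12\operatorname{sign}(t)$. For a weak pair let $f_{ij}$ be the density of $(X_i,Y_j)$ at the origin. Then $N^2C(x,y)=L+U$, where
$$\begin{aligned}
L&=\sum_{\rm weak}\gamma_{ij}f_{ij}+\sum_{\rm strong}E\{g(X_i)g(Y_j)\},\\
U&=\sum_{\rm weak}\big[\operatorname{Cov}\{g(X_i),g(Y_j)\}-\gamma_{ij}f_{ij}\big]-\sum_{\rm strong}Eg(X_i)\,Eg(Y_j).
\end{aligned} \tag{2.4}$$
With $a$ running over the third group, define
$$\hat\gamma_{ij}=\frac1m\sum_av_{ai}v_{aj},\qquad P_{ij}(u)=\prod_a\Big(1+\frac{u\,v_{ai}v_{aj}}m\Big).$$
The product $P_{ij}(u)$ stands in for $e^{\gamma_{ij}u}$ in (2.1).

We estimate $L$ with a kernel whose bandwidth varies from case to case:
$$k_i(t)=\frac{\sin(T_it)}{\pi t},\qquad T_i^2=4\log\big(e+\hat\Lambda/d_i\big),$$
$$\hat L=\sum_{\rm weak}\hat\gamma_{ij}k_i(X_i)k_j(Y_j)+\sum_{\rm strong}g(X_i)g(Y_j). \tag{2.5}$$

For $U$, write $u=st$ and $e_{ij}=\exp\{\mathrm i(sX_i+tY_j)\}$. For a plane region $B$, let $\int_B$ stand for $(2\pi)^{-2}\iint_B\,ds\,dt$. For $A=1,\dots,\bar A$ we use a disk and a diamond,
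$$B_A=\{s^2+t^2\le4A\},\qquad D_A=\{|s|+|t|\le2\sqrt A\}.$$
On these, $|u|\le2A$ and $|u|\le A$ respectively. Set
$$\hat U_A=\sum_{\rm weak}\int_{B_A}e_{ij}\frac{P_{ij}(u)-1-u\hat\gamma_{ij}}u+\sum_{\rm strong}\int_{D_A}\frac{e_{ij}\{P_{ij}(u)-1\}-\sin(sX_i)\sin(tY_j)}u. \tag{2.6}$$
The singularities at $u=0$ are removable, and the integrals are real by symmetry. Put $b_A=A^{-3/2}e^{-A}$.

**Lemma 1.** *There is an absolute constant $K_2$ such that $|E\hat U_A-U|\le K_2\Lambda^2b_A$ for $1\le A\le\bar A$.*

**Lemma 2.** *For $1\le A\le\bar A$,*
$$\operatorname{sd}(\hat U_A)\lesssim\Lambda^2\big(A^{-3/2}e^Ar^{-1/2}+A^2/m\big).$$

**Lemma 3.** $E|\hat L-L|\lesssim N^2\{S(x)S(y)\}^{1/2}\big\{(\ell/m)^{1/2}+r^{-1/3}\big\}$.

The proofs are in Remarks B, C and D of Section 5.

The best cutoff $A$ depends on $r$, which is unknown. The bias bound, however, is known up to a factor 2 through $\hat\Lambda^2$. We therefore raise the cutoff one step at a time, and accept only as much of each change as bias could explain. This resembles the method of Lepski (1990), with the roles of bias and variance exchanged. Let $[t]_c$ be the point of $[-c,c]$ nearest to $t$, and define
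$$N^2\hat C(x,y)=\hat L+\hat U_1+\sum_{A=1}^{\bar A-1}\big[\hat U_{A+1}-\hat U_A\big]_{4K_2\hat\Lambda^2b_A}. \tag{2.7}$$

**Theorem 1.** *There is an absolute constant $K$ with the following property. Under model* (1.1), *for all $N,n,\mu,\Sigma$, there is an event $\Omega$ with $\Pr(\Omega^c)\le K\psi(N,n,r)$ such that, for all $x,y$,*
$$E\big\{|\hat C(x,y)-C(x,y)|\,1_\Omega\big\}\le K\,\psi(N,n,r)\,\{S(x)S(y)\}^{1/2}. \tag{2.8}$$

*Proof.* If $m<K_0\ell$, take $\Omega$ empty and $K$ large. Otherwise the probability bound follows from (2.2) and $r\le N$.

Let $A_*=\min\{\bar A,\lceil\frac14\log(er)\rceil\}$. By Lemma 1, each clipping interval in (2.7) contains $E(\hat U_{A+1}-\hat U_A)$. Clipping therefore cannot move an increment farther from its expectation. We use this for $A<A_*$. The clipped increments with $A\ge A_*$ have total size $O(\Lambda^2b_{A_*})$, as does the bias of $\hat U_{A_*}$. Hence
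$$N^2|\hat C-C|\le|\hat L-L|+2\sum_{A\le A_*}|\hat U_A-E\hat U_A|+O(\Lambda^2b_{A_*}).$$
Since $e^{2A_*}\lesssim r^{1/2}$ and $A_*\le\log m$, Lemma 2 bounds the expectation of the middle term by a constant times $\Lambda^2(b_{A_*}+m^{-1/2})$. Finally $b_{A_*}\lesssim\psi$, $r^{-1/3}\lesssim\psi$ and $\Lambda^2\lesssim N^2\{S(x)S(y)\}^{1/2}$. Lemma 3 completes the proof. ∎

## 3 The best possible rate

Fix $x$. The minimax risk over correlation matrices of stable rank at least $r_0$ is
$$\mathcal R(N,n,r_0)=\inf_{\hat V}\ \sup_{\mu,\Sigma:\ r\ge r_0}E\min\Big\{1,\frac{|\hat V-V(x)|}{S(x)}\Big\}, \tag{3.1}$$
where $\hat V$ ranges over all functions of the data (1.1).

**Theorem 2.** *For $0<\varepsilon<1$ there are $c_\varepsilon>0$ and $N_\varepsilon$ such that, for $N\ge N_\varepsilon$, $n\ge1$ and $1\le r_0\le N^{1-\varepsilon}$,*
$$c_\varepsilon\min\{1,\psi(N,n,r_0)\}\le\mathcal R(N,n,r_0)\le\min\{1,2K\psi(N,n,r_0)\}. \tag{3.2}$$

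*Proof.* Theorem 1 gives the upper bound. For the lower bound we translate to $x=0$ and use Le Cam's comparison of two priors (see Tsybakov, 2009, Section 2.7.4).

Suppose two priors on the parameter class give data distributions within total variation distance $1/2$. Suppose also that, for numbers $c$ and $\eta>0$, we have $V\le c-\eta S$ with probability at least $.9$ under the first prior, and $V\ge c+\eta S$ with probability at least $.9$ under the second. The two error probabilities of the test $\hat V>c$ sum to at least $1/2$. Therefore
$$\mathcal R\ge.15\min(1,\eta). \tag{3.3}$$
We apply this once for each term of $\psi$. Write $Q(\theta)=\Phi(\theta)\{1-\Phi(\theta)\}$, with $\Phi$ the standard normal cdf.

*The term in $r_0$.* Let $q=\max(\lceil r_0\rceil,q_0)$, where $q_0$ is a large absolute constant, and let $J=\lfloor N/q\rfloor$. Form $q$ independent blocks, block $k$ consisting of $J$ copies of one $\mathcal N(\theta_k,1)$ variate. The remaining cases, fewer than $q$, are independent $\mathcal N(0,1)$. Then
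$$r\ge q,\qquad N^2V=J^2\sum_kQ(\theta_k)+\frac{N-qJ}4,\qquad N^2S\le\tfrac52qJ^2. \tag{3.4}$$
The residual vectors carry no information about the $\theta_k$.

Draw the $\theta_k$ independently from one of the two densities
$$\omega^{-1}\varphi(\theta/\omega)\,\frac{1\pm\cos\omega\theta}{1\pm e^{-\omega^4/2}},\qquad\omega^2=\log(K_3q).$$
Under the prior $\mathcal N(0,\omega^2)$, the posterior of $\theta$ given one observation is normal with variance $\omega^2/(1+\omega^2)$. The posterior mean of $\cos\omega\theta$ is thus at most $e^{(1-\omega^2)/2}$ in absolute value. So the two marginal densities have ratio $1+O(e^{-\omega^2/2})$, and their $\chi^2$ divergence is $O\{1/(K_3q)\}$. For a large absolute $K_3$, their $q$-fold products are within total variation $1/2$.

Plackett's (1954) identity says that the derivative of a bivariate normal quadrant probability with respect to the covariance is the density at the corner. It gives
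$$Q(\theta)=\int_0^1\frac{e^{-\theta^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho.$$
With $c_\rho=2/(1+\rho)+\omega^{-2}\le3$, we obtain
$$\int Q(\theta)\frac{\varphi(\theta/\omega)}\omega\cos\omega\theta\,d\theta=\int_0^1\frac{e^{-\omega^2/(2c_\rho)}\,d\rho}{2\pi\omega\sqrt{c_\rho(1-\rho^2)}}\gtrsim\frac1\omega\int_0^1e^{-\omega^2(1+\rho)/4}d\rho\gtrsim\frac{e^{-\omega^2/4}}{\omega^3}.$$
The two prior means of $Q(\theta)$ therefore differ by at least a constant times $q^{-1/4}(\log q)^{-3/2}$. This dominates the standard deviation of $q^{-1}\sum Q(\theta_k)$, which is $O(q^{-1/2})$. By (3.3) and (3.4),
$$\mathcal R\gtrsim r_0^{-1/4}\{\log(er_0)\}^{-3/2}. \tag{3.5}$$

*The term in $n$.* If $n>\sqrt N$, then (3.5) already proves the theorem, because $r_0\le N^{1-\varepsilon}$. Assume $n\le\sqrt N$. We shall hide a weak factor whose loadings are a function of the means.

Let $h_k$ be the orthonormal Hermite polynomials, and put
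$$d=\Big\lfloor\frac{\varepsilon\log N}{30\log6}\Big\rfloor,\quad M=6^d,\quad\kappa=\sum_{k\le d}h_k(0)^2,\quad p_0=\kappa^{-1/2}\sum_{k\le d}2^{k/2}h_k(0)h_k.$$
Then $M\le N^{\varepsilon/30}$. Also $\kappa\asymp\sqrt d$, since $h_{2j}(0)^2=\binom{2j}j4^{-j}$.

Let $\theta\sim\mathcal N(0,1)$ and $\zeta\mid\theta\sim\mathcal N(\theta,1)$. We have $E\{h_k(\theta)\mid\zeta\}=2^{-k/2}h_k(\zeta/\sqrt2)$. So $E\{p_0(\theta)\mid\zeta\}$ has $L^2$ norm 1 and equals $\sqrt\kappa$ at $\zeta=0$. The latter fact means that $E\{p_0(\theta)\varphi(\theta)\}=\sqrt\kappa/(2\sqrt\pi)$.

Hypercontractivity for polynomials of degree $d$ (Janson, 1997, Chapter 5) gives $\|p_0\|_4\le3^{d/2}\|p_0\|_2\le\sqrt M$. Thus $p=p_01\{|p_0|\le M\}$ satisfies $\|p-p_0\|_2\le1$. For large $N$,
$$\|E\{p(\theta)\mid\zeta\}\|_2\le2,\qquad E\{p(\theta)\varphi(\theta)\}\ge\sqrt\kappa/4. \tag{3.6}$$

Let $\theta_1,\dots,\theta_N,\xi_0$ be independent standard normals. Put $\beta_i=p(\theta_i)/(50N\sqrt n)^{1/2}$, so that $|\beta_i|\le\beta_*=M/(50N\sqrt n)^{1/2}$. The priors are
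$$H_0:\ \mu=\theta+\xi_0\beta,\ \ \Sigma=I;\qquad\quad H_1:\ \mu=\theta,\ \ \Sigma=I+\beta\beta'. \tag{3.7}$$
Under both, $\|R\|_{\rm op}\le1+M^2$ and $N\le\|R\|_F^2\le2N$. Hence $r\ge N^{1-\varepsilon}$ and $NS\le NV+2$.

Under both priors we can write $z=\theta+\xi_0\beta+\text{noise}$, with standard normal noise. Under $H_1$ we also have $w_a=\xi_a\beta+\text{noise}$, where $\xi=(\xi_1,\dots,\xi_n)$ is standard normal. Fix $|\xi_0|\le3$, and condition $\xi$ on $|\xi|^2\le100n$. These two restrictions cost at most $.02$ in total variation.

The law of $(\theta_i,z_i)$ is now within total variation $3\beta_*$ of that of $(\theta,\zeta)$. By (3.6),
$$\|E\{p(\theta_i)\mid z_i\}\|_2^2=\sup_{|h|\le M}E\{2p(\theta_i)h(z_i)-h(z_i)^2\}\le4+18M^2\beta_*\le5. \tag{3.8}$$

Given $\xi$, the rows $(z_i,w_{1i},\dots,w_{ni})$ are iid. For two values $\xi,\xi^*$, the inner product under $H_0$ of the one-row likelihood ratios is $E\exp(\beta_1\beta_1^*\langle\xi,\xi^*\rangle)$. Here $\beta_1,\beta_1^*$ are conditionally independent copies given $z_1$. The exponent is at most $2M^2\sqrt n/N=o(N^{-1/2})$ in absolute value.

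Using $e^t\le1+t+t^2$ for $|t|\le1$, the $N$th power of this inner product is at most $\exp\{\tau\langle\xi,\xi^*\rangle+o(1)\}$. By (3.8), $\tau=NE\beta_1\beta_1^*$ lies in $[0,1/(10\sqrt n)]$. Integrating over $\xi,\xi^*$ gives
$$1+\chi^2\le(.99)^{-2}(1-\tau^2)^{-n/2}e^{o(1)}\le1.04.$$
The data distributions under (3.7) are therefore within total variation $.12$.

It remains to separate the variances. Let $\bar Q=EQ(\theta_1)$. Under $H_0$,
$$NV=N^{-1}\sum_iQ(\theta_i+\xi_0\beta_i)=\bar Q+o_p(n^{-1/2}).$$
Under $H_1$, decompose $V$ by conditioning on $\xi_0$. The variance of the conditional mean is at least its squared covariance with $\xi_0$, so
$$NV\ge\frac1N\sum_iE_{\xi_0}Q(\theta_i+\xi_0\beta_i)+\frac1N\Big\{\sum_i\beta_iE_{\xi_0}\varphi(\theta_i+\xi_0\beta_i)\Big\}^2.$$
The first term is $\bar Q+o_p(n^{-1/2})$. The second is $\{E(p\varphi)+o_p(1)\}^2/(50\sqrt n)$.

Put $\Delta=\kappa/(1000\sqrt n)$. By (3.6), with probability tending to one, $NV\le\bar Q+\Delta/4$ under $H_0$ and $NV\ge\bar Q+\Delta$ under $H_1$. Since $NS\le NV+2$, (3.3) applies with $Nc=\bar Q+\Delta/2$ and $\eta\asymp\min(1,\Delta)$. Finally, $\Delta\asymp(\varepsilon\log N/n)^{1/2}$. ∎

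The first construction has $\Sigma$ known, and it is valid for every $r_0\le N$. When $\Sigma$ is known, residual vectors can be simulated without limit, so the first term of (1.5) can be made negligible. In particular, for independent unit-variance statistics with unknown means, the minimax rate is $N^{-1/4}(\log N)^{-3/2}$.

## 4 Applications

**Relative error.** Put $t_i=(x-\mu_i)/\sigma_i$. The second Hermite component of $\hat F(x)$ gives
$$V(x)\ge\frac1{2N^2}\sum_{i,j}\rho_{ij}^2\,t_i\varphi(t_i)\,t_j\varphi(t_j).$$
Suppose the null cases are $\mathcal N(0,1)$, and pairs of two non-null cases contribute a fraction $\eta$ of $\sum\rho_{ij}^2$. We have $|t\varphi(t)|<1/4$ for all $t$. The triangle inequality for the seminorm defined by the matrix $(\rho_{ij}^2)$ then gives
$$V(x)\ge\tfrac12\bar\alpha^2\big\{|x|\varphi(x)-\tfrac12\sqrt\eta\big\}_+^2. \tag{4.1}$$
So for fixed $x\ne0$ and small enough $\eta$, Theorem 1 bounds $|\hat C(x,x)/V(x)-1|$ at rate $\psi$, with a constant depending on $x$.

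**Other summaries.** Let $\nu$ be a finite signed measure. The variance of $\int\hat F\,d\nu$ is estimated by $\iint\hat C\,d\nu\,d\nu$. Because $\Omega$ does not depend on $x,y$, the expected error on $\Omega$ is at most $K\psi\,(\int S^{1/2}d|\nu|)^2$. This covers histogram proportions and two-sided tail proportions.

**Confidence intervals.** A large stable rank also makes $\hat F(x)$ nearly normal, by a standard argument.

**Corollary.** *Along any sequence of models* (1.1) *with $r\to\infty$, $n/\log N\to\infty$ and $V(x)/\bar\alpha^2$ bounded away from zero,*
$$\{\hat F(x)-F(x)\}/\hat C(x,x)^{1/2}\to\mathcal N(0,1)\quad\text{in distribution.}$$

*Proof.* Theorem 1 gives $\hat C(x,x)/V(x)\to1$ in probability. Expand $N(\hat F-F)=\sum_{k\ge1}I_k$, where $I_k=\sum_ic_{ik}h_k\{(z_i-\mu_i)/\sigma_i\}$ and $|c_{ik}|\le1$.

The terms with $k>k_0$ have total variance at most $\|R\|_F^2\max_i\sum_{k>k_0}c_{ik}^2$. Half-line indicators form a relatively compact set in Gaussian $L^2$. This variance is therefore a uniformly small fraction of $N^2V$ when $k_0$ is large.

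For $1\le j<k$, the $j$th self-contraction of the kernel of $I_k$ has squared norm
$$\operatorname{tr}\{(DR^{\circ j}DR^{\circ(k-j)})^2\}\le\|R\|_{\rm op}^2\|R\|_F^2=o(N^4V^2).$$
Here $D=\operatorname{diag}(c_{ik})$, and $\circ$ denotes an entrywise power. A vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariance matrix converges and these contractions vanish (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Apply this to $(I_1,\dots,I_{k_0})/(N\sqrt V)$ along subsequences, and let $k_0\to\infty$. ∎

The tail-area false discovery rate is the null contribution to $F(x)$ divided by $F(x)$. When that contribution is known, the interval for $F(x)$ transforms into one for the false discovery rate with the same limiting coverage.

## 5 Remarks

Remark A collects three inequalities, and Remarks B–D prove the lemmas. The conditioning convention of Section 2 is in force.

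**A. Variance inequalities**

(i) The vectors $X$ and $Y$ are translates of one $\mathcal N(0,\Gamma)$ vector. The Gaussian Poincaré inequality says that a smooth function $J$ of this vector has $\operatorname{Var}J\le\lambda E|\nabla J|^2$. Suppose both partial derivatives of $J_{ij}(X_i,Y_j)$ have $L^2$ norm at most $M\gamma_{ij}^2$. By Minkowski's inequality and (2.3),
$$\operatorname{Var}\sum_{i,j}J_{ij}\le4\lambda M^2\sum_i\Big(\sum_j\gamma_{ij}^2\Big)^2\le8M^2\lambda^2\Lambda^2. \tag{5.1}$$

(ii) Let $\zeta_1,\zeta_2,\dots$ be finitely many jointly normal variables with correlation matrix $\Xi$. Expand in Hermite polynomials, and use Schur's inequality $\|\Xi^{\circ k}\|_{\rm op}\le\|\Xi\|_{\rm op}$. This gives the classical bounds
$$\operatorname{Var}\sum_iJ_i(\zeta_i)\le\|\Xi\|_{\rm op}\sum_i\operatorname{Var}J_i(\zeta_i),\qquad|\operatorname{Cor}\{J_i(\zeta_i),J_j(\zeta_j)\}|\le|\Xi_{ij}|. \tag{5.2}$$
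Complex functions are handled through their real and imaginary parts.

(iii) For a real matrix $H$, let
$$W_l(H)=\sum_{i,j}H_{ij}\sum_{|\mathcal I|=l}\ \prod_{a\in\mathcal I}(v_{ai}v_{aj}-\gamma_{ij}),$$
with $\mathcal I$ ranging over subsets of the third group. Terms with different $\mathcal I$ are orthogonal, so
$$EW_l^2=\binom ml\sum H_{ij}H_{i'j'}(\gamma_{ii'}\gamma_{jj'}+\gamma_{ij'}\gamma_{ji'})^l.$$
For $l=1$ this gives
$$EW_1^2\le2m\|\Gamma^{1/2}H\Gamma^{1/2}\|_F^2\le2m\lambda^2\|H\|_F^2. \tag{5.3}$$
For $l\ge2$, the $l$th power is at most $3^l(\gamma_{ii'}^2\gamma_{jj'}^2+\gamma_{ij'}^2\gamma_{ji'}^2)$ in absolute value. As a matrix indexed by pairs, this bound has row sums at most $8\cdot3^l\lambda^2$ and total sum $2\cdot3^l\Lambda^4$. Hence
$$EW_l^2\lesssim(3m)^l\min\big\{\lambda^2\|H\|_F^2,\ \Lambda^4\max_{i,j}H_{ij}^2\big\}\qquad(l\ge2). \tag{5.4}$$

**B. Proof of Lemma 1**

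It suffices to show that a pair with $\gamma=\gamma_{ij}$ contributes bias $O(\gamma^2b_A)$. Put $\nu=EX_i$, $\nu'=EY_j$ and $G=\exp\{-(\gamma_{ii}s^2+\gamma_{jj}t^2)/2\}$. Then
$$Ee_{ij}=e^{\mathrm i(s\nu+t\nu')}Ge^{-\gamma u},\qquad EP_{ij}(u)=(1+\gamma u/m)^m.$$
On the regions of integration $|\gamma u|/m\le1/2$, so $|(1+\gamma u/m)^me^{-\gamma u}-1|\le\gamma^2u^2/m$. Replacing $EP_{ij}(u)$ by $e^{\gamma u}$ therefore costs $O(\gamma^2/m)$. This is $O(\gamma^2b_A)$, because $m\ge e^{2A}$. We make the replacement.

*Weak pairs.* Here
$$Ge^{|\gamma u|}\le e^{-.365(s^2+t^2)}. \tag{5.5}$$
Plackett's identity and Fourier inversion give
$$\operatorname{Cov}\{g(X_i),g(Y_j)\}-\gamma f_{ij}=\int_{\mathbb R^2}Ee_{ij}\,\frac{e^{\gamma u}-1-\gamma u}u.$$
The bias is minus the integral over $B_A^c$. Since $|1-(1+c)e^{-c}|\le c^2e^{|c|}$, (5.5) bounds it by a constant times $\gamma^2Ae^{-1.46A}\lesssim\gamma^2b_A$.

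*Strong pairs.* Average the expected integrand in (2.6) over the four sign changes of $(s,t)$. Only the part of the numerator that is odd in both variables survives. The terms $-Ee_{ij}$ and $-E\{\sin(sX_i)\sin(tY_j)\}$ then cancel, leaving
$$-\int_{D_A}\frac{\sin(s\nu)\sin(t\nu')}{st}\,G.$$
Taken over the whole plane, this expression equals $-Eg(X_i)Eg(Y_j)$. So we must bound the integral over $D_A^c$, and by symmetry the first quadrant suffices.

Where $s\le1$, integrate first in $s$. The integral of $\sin(s\nu)/s$ over any interval is bounded by an absolute constant. By the second mean value theorem, this remains true after inserting the decreasing Gaussian factor. Since $t\ge2\sqrt A-1$ in this region, its contribution is $O(e^{-1.5A})$. The region $t\le1$ is the same.

Where $s,t\ge1$, put $p=s+t>2\sqrt A$ and $q=s-t$. Then
$$u=(p^2-q^2)/4,\qquad G\le e^{-(1-\delta)(p^2+q^2)/4}.$$
The part $|q|>\sqrt A$ contributes $O(e^{-1.2A})$. On the rest $u\ge3A/4$, and the contribution is $O(A^{-3/2}e^{-(1-\delta)A})$. As $\delta A\le1$ and $|\gamma|\ge.24$, the total is $O(\gamma^2b_A)$. ∎

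**C. Proof of Lemma 2**

*Variation from $z$.* The conditional mean $E(\hat U_A\mid z)$ is (2.6) with $\hat\gamma_{ij}$ replaced by $\gamma_{ij}$ and $P_{ij}$ by $(1+\gamma_{ij}u/m)^m$. We show that its standard deviation is $O(A^{-3/2}e^A\lambda\Lambda)$.

For weak pairs, $|(1+\gamma u/m)^m-1-\gamma u|\le\gamma^2u^2e^{.52A}$ on $B_A$. So (5.1) applies to their sum with $M\lesssim A^{5/2}e^{.52A}$. It applies to the sine terms of the strong pairs with $M\lesssim\sqrt A$, again because sine integrals are bounded. Both contributions are small enough.

There remains $\int_{D_A}\sum_{\rm strong}c_{ij}(u)e_{ij}$, where $c_{ij}(u)=\{(1+\gamma_{ij}u/m)^m-1\}/u$. Fix $(s,t)$ with $u\ne0$, and split the pairs by the sign of $\gamma_{ij}u$.

If $\gamma_{ij}u<0$, then $|c_{ij}|\le2$. By (5.1) the sum over these pairs has standard deviation $O(\sqrt A\lambda\Lambda)$. Its integral over $D_A$ is $O(A^{3/2}\lambda\Lambda)$.

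If $\gamma_{ij}u>0$, then $|c_{ij}|\lesssim e^{|u|}/(1+|u|)$, since $\delta|u|\le1$. Moreover $sX_i+tY_j$ has variance at least $.99(s^2+t^2)$. Standardize these variables, one for each pair. They are the image of $X-EX$ under a matrix $\Pi$ that satisfies, for every vector $h$,
$$|\Pi h|^2\lesssim\sum_{\rm strong}(h_i^2+h_j^2)\lesssim\lambda|h|^2.$$
Their correlation matrix $\Pi\Gamma\Pi'$ thus has operator norm $O(\lambda^2)$. There are $O(\Lambda^2)$ of them. By (5.2), the sum over these pairs has standard deviation $O\{\lambda\Lambda e^{|u|}/(1+|u|)\}$.

We integrate this bound using Minkowski's inequality. Separating the region $|u|\le A/2$, and using the coordinates of Remark B, gives
$$\int_{D_A}\frac{e^{|u|}}{1+|u|}\lesssim Ae^{A/2}+\frac1A\int_0^{2\sqrt A}e^{p^2/4}dp\int_{-\infty}^\infty e^{-q^2/4}dq\lesssim A^{-3/2}e^A.$$

*Variation from the residuals.* Expanding each factor of $P_{ij}$ about its mean gives
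$$\hat U_A-E(\hat U_A\mid z)=\sum_{l=1}^mm^{-l}W_l(H^{(l)}),\qquad H^{(l)}_{ij}=\int e_{ij}u^{l-1}(1+\gamma_{ij}u/m)^{m-l}.$$
The region is $B_A$ for weak pairs and $D_A$ for strong pairs. For weak pairs with $l=1$, the term $\int_{B_A}e_{ij}$ is to be subtracted.

Put $H_0^{(1)}=0$. For $l\ge2$ let $H_0^{(l)}$ have entries $\int_{B_A}e_{ij}u^{l-1}$ for all pairs. Then
$$|H^{(l)}_{0,ij}|\le(2A)^l,\qquad|H^{(l)}_{ij}-H^{(l)}_{0,ij}|\lesssim|\gamma_{ij}|(2A)^le^A.$$
For weak pairs the second bound follows from $|(1+\gamma u/m)^{m-l}-1|\le2A|\gamma|e^{.52A}$. For strong pairs it follows from $e^{|\gamma u|}\lesssim e^A$ and $|\gamma|\ge.24$.

Given $z$, apply the entrywise bound in (5.4) to $H_0^{(l)}$, and the Frobenius bounds in (5.3) and (5.4) to $H^{(l)}-H_0^{(l)}$. The conditional standard deviation is at most a constant times
$$\Lambda^2\sum_{l\ge2}\Big(\frac{12A^2}m\Big)^{l/2}+e^A\lambda\Lambda\sum_{l\ge1}\Big(\frac{12A^2}m\Big)^{l/2}\lesssim\frac{\Lambda^2A^2}m+A\lambda\Lambda,$$
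where we used $e^A\le\sqrt m$. Since $A\lesssim A^{-3/2}e^A$ and $\lambda\lesssim\Lambda r^{-1/2}$, the lemma follows. ∎

**D. Proof of Lemma 3**

Write $\mathcal S=N^2\{S(x)S(y)\}^{1/2}$. Each of $\Lambda^2$, $\Lambda NS(x)^{1/2}$ and $\Lambda NS(y)^{1/2}$ is $O(\mathcal S)$. The bandwidths satisfy
$$e^{-T_i^2/4}\asymp d_i/\Lambda\lesssim r^{-1/2},\qquad d_iT_i^2\lesssim\Lambda,\qquad T_i\lesssim\sqrt\ell. \tag{5.6}$$
Let $\Gamma_0$ be $\Gamma$ with its strong entries set to zero. By (2.3), $\|\Gamma_0\|_F\le\Lambda$ and $\|\Gamma_0\|_{\rm op}\lesssim\lambda$. Put $\xi_i=k_i(X_i)$ and $\eta_i=k_i(Y_i)$. The Fourier transform of $k_i$ is the indicator of $[-T_i,T_i]$. The densities of $X_i$ and $Y_i$ are bounded, so $\xi_i$ and $\eta_i$ have variance $O(T_i)$.

*Step 1: the strong pairs.* Replace $g$ by a smooth function that is bounded by $1/2$, agrees with $g$ outside $[-h,h]$, and has derivative $O(1/h)$. This changes the strong sum in (2.5) by $O(h\Lambda^2)$ in $L^1$. For the smoothed sum, (5.1) holds with $M\lesssim h^{-1/2}$. With $h=r^{-1/3}$, the mean absolute deviation of the strong sum is $O(r^{-1/3}\Lambda^2)$.

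*Step 2: bias.* Let $f^X$ be the vector of densities of the $X_i$ at zero, and define $f^Y$ likewise. Gaussian integration by parts gives
$$\operatorname{Cov}\{N\hat F(x),(f^X)'X\}=(f^X)'\Gamma f^X=\operatorname{Var}\{(f^X)'X\}.$$
By the Cauchy–Schwarz inequality, $|\Gamma^{1/2}f^X|^2\le N^2V(x)$.

Fourier inversion and (5.6) give $|E\xi_i-f_i^X|\lesssim d_i/\Lambda$. Since $\sum d_i^2\lesssim\lambda\Lambda^2$, we have $|E\xi-f^X|^2\lesssim\lambda$. Both vectors have bounded entries. Hence, for $h=f^X$ or $h=E\xi$,
$$|\Gamma^{1/2}h|^2\lesssim N^2S(x),\qquad|\Gamma_0h|^2\lesssim|\Gamma h|^2+\sum_id_i^2\lesssim\lambda N^2S(x). \tag{5.7}$$
The same statements hold for $f^Y$ and $E\eta$, with $S(y)$.

For a weak pair, $f_{ij}-E\xi_i\eta_j$ is the integral of $Ee_{ij}$ outside $[-T_i,T_i]\times[-T_j,T_j]$. Dropping the factor $e^{-\gamma u}$ from $Ee_{ij}$ turns this integral into $f_i^Xf_j^Y-E\xi_iE\eta_j$. By (5.5) and (5.6), the change is $O(|\gamma_{ij}|r^{-1/2})$. Therefore
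$$|E\hat L-L|\lesssim\Lambda^2r^{-1/2}+|E\xi-f^X|\,|\Gamma_0E\eta|+|\Gamma_0f^X|\,|E\eta-f^Y|\lesssim r^{-1/2}\mathcal S.$$

*Step 3: variation from the residuals.* We have $\hat L-E(\hat L\mid z)=W_1(\xi\eta'-H)/m$, where $H$ keeps only the strong entries of $\xi\eta'$. Since $|H_{ij}|\le T_iT_j$, the Cauchy–Schwarz inequality gives $\|H\|_{\rm op}\le\max_id_iT_i^2\lesssim\Lambda$. Thus
$$\|\Gamma^{1/2}H\Gamma^{1/2}\|_F\le\Lambda\|H\|_{\rm op}\lesssim\Lambda^2.$$
By (5.2), (5.6) and (5.7), $E|\Gamma^{1/2}\xi|^2\lesssim\sqrt\ell\,N^2S(x)$, and similarly for $\eta$. Now (5.3) gives
$$E|\hat L-E(\hat L\mid z)|\lesssim m^{-1/2}\big\{E(|\Gamma^{1/2}\xi|\,|\Gamma^{1/2}\eta|)+\Lambda^2\big\}\lesssim(\ell/m)^{1/2}\mathcal S.$$

*Step 4: frequency bands.* It remains to bound the variation of $\xi'\Gamma_0\eta$. A direct use of Poincaré's inequality would lose a power of $\log N$, so we separate the frequencies.

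Let $\xi^\tau$ be $\xi$ with $T_i$ replaced by $\min(T_i,\tau)$, and then centered. Define $\eta^\tau$ likewise. Let $\tau$ range over $\tau_0,2\tau_0,4\tau_0,\dots$, where $\tau_0^2=8\log(er)$, and put $\zeta^\tau=\xi^{2\tau}-\xi^\tau$.

The coordinates of $\xi^\tau$, $\xi^{2\tau}$, $\zeta^\tau$ and their counterparts for $\eta$ have derivatives $O(\tau^2)$ and variances $O(\tau)$. By (5.2), the covariance matrices of these vectors have operator norm $O(\tau\lambda)$ and Frobenius norm $O(\tau\Lambda)$. Take any two of them, $h$ and $h^*$, and a symmetric matrix $H$ with $\|H\|_F\le\Lambda$. Poincaré's inequality gives
$$\operatorname{Var}(h'Hh^*)\lesssim\lambda\tau^4\operatorname{tr}\{H^2(\operatorname{Cov}h+\operatorname{Cov}h^*)\}\lesssim\tau^5\lambda\Lambda^2\|H\|_{\rm op}. \tag{5.8}$$

The increments satisfy the further bound
$$\|\operatorname{Cov}\zeta^\tau\|_{\rm op}\lesssim\tau\Lambda e^{-\tau^2/4}. \tag{5.9}$$
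To see this, note that $\zeta_i^\tau$ vanishes unless $T_i>\tau$, and then $d_i\lesssim\Lambda e^{-\tau^2/4}$ by (5.6). The strong entries of the covariance matrix are $O(\tau)$, so their absolute row sums obey (5.9). Also, $\zeta_i^\tau$ involves only frequencies $|s|\ge\tau$. By (2.1) and (5.5), the weak entries are $O(|\gamma_{ij}|e^{-\tau^2/4})$, so their Frobenius norm obeys (5.9). The increments of $\eta$ satisfy the same bound.

*Step 5: summing the bands.* Let $\xi^\circ$ and $\eta^\circ$ be $\xi$ and $\eta$ centered. Up to a constant,
$$\xi'\Gamma_0\eta=(\xi^\circ)'\Gamma_0E\eta+(E\xi)'\Gamma_0\eta^\circ+(\xi^\circ)'\Gamma_0\eta^\circ.$$
Since $\xi^\circ=\xi^{\tau_0}+\sum_\tau\zeta^\tau$, summing standard deviations and using (5.9) gives $\|\operatorname{Cov}\xi\|_{\rm op}\lesssim\tau_0\lambda$. The same holds for $\eta$. By (5.7), the two linear terms have standard deviation $O(\tau_0^{1/2}r^{-1/2}\mathcal S)$.

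We telescope the quadratic term. Its first piece, $(\xi^{\tau_0})'\Gamma_0\eta^{\tau_0}$, has standard deviation $O(\tau_0^{5/2}\lambda\Lambda)$ by (5.8). Each later piece is $(\zeta^\tau)'\Gamma_0\eta^{2\tau}$ plus the analogous term $(\xi^\tau)'\Gamma_0(\eta^{2\tau}-\eta^\tau)$. We treat the first of these.

Split $\Gamma_0=H_1+H_2$ spectrally, with $H_1$ carrying the eigenvalues of absolute value above $\Lambda e^{-\tau^2/8}$. By (5.8), the $H_2$ part has standard deviation $O(\tau^{5/2}e^{-\tau^2/16}\Lambda^2)$. The matrix absolute value of $H_1$ has $\operatorname{tr}|H_1|\le\Lambda e^{\tau^2/8}$. So (5.9) gives
$$E|(\zeta^\tau)'H_1\eta^{2\tau}|\le\big\{\operatorname{tr}(|H_1|\operatorname{Cov}\zeta^\tau)\operatorname{tr}(|H_1|\operatorname{Cov}\eta^{2\tau})\big\}^{1/2}\lesssim\big\{\tau\Lambda^2e^{-\tau^2/8}\cdot\tau\Lambda^2\big\}^{1/2}.$$
Now sum over $\tau$, using $e^{-\tau_0^2/16}\le r^{-1/2}$. The mean absolute deviation of $\xi'\Gamma_0\eta$ is $O(\tau_0^{5/2}r^{-1/2}\mathcal S)$, which is $O(r^{-1/3}\mathcal S)$. Together with Steps 1–3, this proves the lemma. ∎

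**E. Scope**

The theorems assume exact joint normality. Transformed $t$-statistics satisfy it only approximately and are not covered. The constants have not been optimized, and (2.7) involves all $N^2$ pairs, so we do not claim that it outperforms (1.3) with a few dozen subjects. When $r_0=N^{1-o(1)}$, Theorem 1 and the lower bound (3.5) still hold, but the factor $\log N$ in (1.5) has not been shown to be sharp.

## 6 Summary

We have studied the covariance of the empirical cdf of jointly normal variates, given $n$ residual vectors and no restriction on the means, variances or correlations.

- The rms formula can miss the variance by an unbounded factor (Section 1).
- The single estimate (2.7) has error at most of order $\psi(N,n,r)$ on the scale $S=V+\bar\alpha^2$, without knowledge of $r$ (Theorem 1).
- For large $N$ this is the minimax rate over stable ranks at least $r_0$, for every $r_0\le N^{1-\varepsilon}$. The term in $r_0$ remains when the covariance matrix is known (Theorem 2).
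- If $r\to\infty$, $n/\log N\to\infty$ and $V/\bar\alpha^2$ stays away from zero, the estimate gives asymptotically valid confidence intervals (Section 4).
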